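# An Elementary Proof of the Risk Bounds for Multiscale Photon-Limited Spectral Image Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Raginsky, and Willett bounded the Hellinger risk of a penalized likelihood estimator for spectral images that are piecewise Hölder in space and Besov in wavelength. This paper gives a short proof of their upper and lower bounds from textbook analysis alone. The setting is theirs: $n$ photons are observed directly, the intensity is bounded above and away from zero, and the estimator selects among clipped, quantized piecewise polynomials of sufficient order on recursive dyadic partitions. Interpolation on a randomly shifted grid replaces free-knot approximation theory, and a rounding argument replaces the Li–Barron theorem. The upper bound holds with the original penalty and logarithmic factors, with an exponent at least as large, and without the original conditions on detector resolution. The lower bound, for unbinned samples from a nondegenerate class, follows from Assouad's method. The two exponents agree whenever the Hölder exponents $\alpha$ of the surfaces and $\gamma$ of the boundary satisfy $\gamma\ge 2\alpha/(1+\alpha)$.

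**Key words.** spectral imaging, Poisson intensity estimation, penalized likelihood, recursive dyadic partitions, Besov spaces

**AMS subject classifications.** 62G07, 41A15, 68U10

## 1. Spectral intensity estimation from photon counts

A spectral imager sorts photons by position and by wavelength. Most bins of a fine detector then receive few photons or none, so an estimator has to pool neighboring bins. Pooling must respect two kinds of structure: edges in the scene, which are shared by all wavelengths, and sharp features in individual spectra.

Krishnamurthy, Raginsky, and Willett [12] proposed an estimator that partitions space first and then partitions wavelength separately over each spatial cell. They gave an upper bound on its risk [12, Theorem 3.1] and a minimax lower bound [12, Theorem 3.2] for bounded Hölder–Besov intensities. Their proofs draw on substantial results from information theory and nonlinear approximation.

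This paper makes two contributions in the same setting: (a) it proves the upper bound by three elementary lemmas, which also remove the resolution hypotheses, and (b) it proves the lower bound by testing pairs of densities. No result from the cited literature is used in either proof.

Section 1.1 fixes the model, and section 1.2 reviews earlier arguments. Section 2 defines the estimator, section 3 states the theorems, and section 4 discusses them. The proofs are in the appendices.

### 1.1. Problem formulation

The image is a probability density $f(x,\lambda)$ on $[0,1)^3$, with position $x=(x_1,x_2)$ and wavelength $\lambda$, such that
$$0<C_\ell\le f\le C_u<\infty .$$
Let $N\ge1$ and $M\ge2$ be powers of two. A *pixel* is a dyadic square of side $1/N$, a *band* is a dyadic interval of length $1/M$, and a *voxel* is the product of a pixel and a band. All dyadic intervals are half-open. Let $\boldsymbol f_j$ be the integral of $f$ over voxel $j$. Conditionally on their total $n\ge3$, the Poisson counts satisfy
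$$\boldsymbol y\sim\operatorname{Multinomial}(\boldsymbol f;n).$$

We write $\bar g$ for the function obtained by averaging $g$ over each voxel. A polynomial has *order* $r$ if its degree is less than $r$, and $\log$ is the natural logarithm. The notation $a\preceq b$ means $a\le Cb$, where $C$ depends only on $C_\ell$, $C_u$, and the parameters $r,\alpha,\beta,\gamma,L$ introduced below. We write $a\asymp b$ if $a\preceq b\preceq a$.

### 1.2. Background review

The upper bound in [12] follows the method of Kolaczyk and Nowak [10] and Willett and Nowak [16, 17], and we know of no other proof of it. The Li–Barron theorem [13] reduces the risk to an approximation problem. The spectra are approximated by free-knot piecewise polynomials [6, 14], whose knots are then moved to the detector grid and whose pieces are cut into dyadic intervals. The lower bound combines a Besov seminorm calculation, the Gilbert–Varshamov bound, and the Yang–Barron theorem [18].

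Two points need care if the upper bound is to be proved as stated. First, the Li–Barron theorem requires *twice* a codelength as the penalty, as in [10, equation (7)], whereas [12] uses the codelength itself. Kraft's inequality alone gives no risk bound in that case [19, section 4.4]. Second, the free-knot theorem is usually stated for polynomial order $r>\beta$, whereas [12] also allows $r=\beta$ for integer smoothness $\beta$. The proof below covers both points.

Its ingredients have the following sources.

- The exponential moment argument comes from Barron and Cover [3] and Zhang [19]. Our rounding step is a concrete version of Zhang's use of covers for undoubled penalties [19, Corollary 3.3]. See [5] for another treatment of small penalties.
- Splitting dyadic intervals until an additive quantity is small is due to Birman and Solomyak [4]. The Besov results of DeVore and Yu [7] and Akakpo [1] require strictly more smoothness than the critical case needed here.
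- Differences of nested interpolants are the basis of interpolating wavelet transforms [8]. Averaging over translates of an interpolation grid is used, for example, by Van Schaftingen [15]. Summing the minimum of two geometric sequences is Hedberg's device [9].
- The quadtree refined along an edge is as in [12, 16]. The lower bound uses Assouad's method [2] and the classical boundary perturbations of [11].

## 2. The multiscale estimator

A *recursive dyadic partition* (RDP) $\mathcal Q$ is built in two stages. The unit square is split recursively into quarters, no further than pixels. Then, for each resulting square $c$, the wavelength interval is split recursively into halves, no further than bands. The cells have the form $c\times I$, and $|\mathcal Q|$ is their number.

Let $V_{\mathcal Q}$ be the space of functions that, on each cell, are constant in $x$ and polynomial of order $r$ in $\lambda$. The *coefficients* of $g\in V_{\mathcal Q}$ on $c\times I$ are taken in the Legendre basis of $I$, scaled to have mean square one on $I$. The candidate set $\Gamma_{M,N}$ consists of the pairs $(\mathcal Q,g)$ with $g\in V_{\mathcal Q}$ and all coefficients among $\lceil\sqrt n\,\rceil$ equally spaced levels spanning $[-C_u,C_u]$.

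Let $\Psi g$ be obtained by clipping $g$ to $[C_\ell,C_u]$, averaging over voxels, and dividing by the integral. For a positive function $u$ with constant value $u_j$ on voxel $j$, set
$$\mathcal L(u)=n\int u-\sum_j\boldsymbol y_j\log u_j .$$
When $\int u=1$, this is the negative multinomial log likelihood up to a term independent of $u$. The estimator, with the penalty of [12, (2.2)], is given by
$$(\widehat{\mathcal Q},\widehat g)\in\operatorname*{arg\,min}_{(\mathcal Q,g)\in\Gamma_{M,N}}\{\mathcal L(\Psi g)+\operatorname{pen}(\mathcal Q)\},\qquad 
\operatorname{pen}(\mathcal Q)=|\mathcal Q|\Big(\frac{10}3+\frac r2\log_2n\Big)\log 2. \tag{2.1}$$
The array $\widehat{\boldsymbol f}$ consists of the voxel integrals of $\Psi\widehat g$. As in [12], we analyze the minimizer of this criterion, which tree pruning is designed to compute.

The description in [12] leaves open the basis, the range of the levels, and the way unit mass is enforced; the choices above fix these details. We clip at $C_\ell$, rather than set small values to zero, so that the positive lower bound assumed in [12, Theorem 3.1] holds. If the division by the integral is omitted, (2.1) becomes a Poisson criterion that is a sum over cells, the form used for pruning. The proof covers both versions.

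In either version, $\Psi$ satisfies
$$\frac{C_\ell}{C_u}\le\Psi g\le\frac{C_u}{C_\ell},\qquad \|\Psi g-\Psi g'\|_t\preceq\|g-g'\|_t\quad(t=2,\infty). \tag{2.2}$$
Indeed, clipping and averaging are contractions in both norms, and the normalizing integral is at least $C_\ell$.

## 3. Error analysis

### 3.1. The Hölder–Besov class

Fix $\alpha,\gamma\in(0,1]$ and $\beta,L>0$. Put $1/p=\beta+1/2$ and $m=\lfloor\beta\rfloor+1$. For a function $\varphi$ on $[0,1)$, let $\Delta_h^m\varphi$ be its $m$th forward difference, defined on $[0,1-mh)$, and set
$$\omega(\varphi,t)=\sup_{0<h\le t}\|\Delta^m_h\varphi\|_p,\qquad |\varphi|_B^p=\int_0^1\big(t^{-\beta}\omega(\varphi,t)\big)^p\,\frac{dt}t .$$
The class $\mathcal F$ consists of the densities with values in $[C_\ell,C_u]$ of the form
$$f(x,\lambda)=f_1(x,\lambda)\,1_{\{x_2\le H(x_1)\}}+f_2(x,\lambda)\,1_{\{x_2>H(x_1)\}},$$
where, for $i=1,2$ and all arguments,
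$$|H(t)-H(t')|\le L|t-t'|^\gamma,\qquad |f_i(x,\lambda)-f_i(x',\lambda)|\le L\|x-x'\|^\alpha,\qquad |f_i(x,\cdot)|_B\le L .$$
For suitable $L$, this contains the class of [12, section 3.1].

### 3.2. Upper bound on the risk

The risk is $R(\boldsymbol f,\widehat{\boldsymbol f})=\mathbb E\sum_j\big(\boldsymbol f_j^{1/2}-\widehat{\boldsymbol f}_j^{1/2}\big)^2$. Define
$$\kappa=\max\Big\{\frac1\alpha,\frac{2-\gamma}\gamma\Big\}+\frac1{2\beta},\qquad s=\frac1{1+\kappa}.$$
Since $\kappa>1$, we have $s<1/2$.

**Theorem 3.1.** *Let $f\in\mathcal F$ and $r\ge\lceil\beta\rceil$, and let $\widehat{\boldsymbol f}$ be defined by (2.1). For all $n\ge3$ and all powers of two $N\ge1$ and $M\ge2$,*
$$R(\boldsymbol f,\widehat{\boldsymbol f})\preceq\Big(\frac{\log_2M\,\log n}{n}\Big)^{s}. \tag{3.1}$$
*In particular, with $\nu=\min(\alpha,\gamma)$,*
$$R(\boldsymbol f,\widehat{\boldsymbol f})\preceq\Big(\frac{n}{\log_2M\,\log n}\Big)^{-\frac{2\beta\nu}{2\beta(\nu+2-\gamma)+\nu}}. \tag{3.2}$$

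The proof is in Appendix A. Inequality (3.2) is the conclusion of [12, Theorem 3.1], where $N$ and $M$ are also required to grow with $n$. The exponent in (3.1) is strictly better when $\alpha<\gamma<1$.

### 3.3. Lower bound on the risk

As in [12], the lower bound concerns $n$ independent unbinned samples from $f$, with loss $\mathcal H^2(f,\widehat f)=\int(f^{1/2}-\widehat f^{1/2})^2$. We assume $C_\ell<1<C_u$, since otherwise $\mathcal F$ contains at most the uniform density.

**Theorem 3.2.** *If $C_\ell<1<C_u$, then every nonnegative estimator $\widehat f$ based on $n$ independent samples satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathcal H^2(f,\widehat f)\succeq\max\Big\{n^{-\gamma/(\gamma+1)},\;n^{-2\alpha\beta/(2\alpha\beta+2\beta+\alpha)}\Big\}.$$

The proof is in Appendix B. This implies [12, Theorem 3.2], whose first term is the smaller quantity $n^{-2\gamma/(2\gamma+1)}$. The second exponent equals $s$ exactly when $\gamma\ge2\alpha/(1+\alpha)$, which includes the case $\gamma=1$ treated in [12].

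## 4. Discussion

The proof is short for three reasons. The Besov norm is defined by differences, and those same differences measure the change in an interpolant when its grid is refined. Thus the dyadic partition can be built directly, without free knots, wavelets, or Whitney's inequality. Next, the loss sees only voxel integrals, so structure below the detector resolution can be averaged away at no cost. Finally, the target rate is slower than $n^{-1/2}$. We can therefore afford to round the candidates to a much coarser grid, on which the original penalty is more than sufficient.

We do not claim that the exponent $s$ is optimal when $\gamma<2\alpha/(1+\alpha)$. The lower bound concerns unbinned estimation and need not hold for a coarse detector. As with the theorems of [12], the results do not cover blurred or otherwise indirect observations.

## Appendix A. Proof of Theorem 3.1

### A.1. Reduction to approximation

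Let $\operatorname{dist}$ denote distance in $L_2([0,1)^3)$.

**Lemma A.1.** *Let $f'$ take values in $[C_\ell,C_u]$ and have the same voxel averages as $f$. For every RDP $\mathcal Q$,*
$$R(\boldsymbol f,\widehat{\boldsymbol f})\preceq\operatorname{dist}(f',V_{\mathcal Q})^2+\frac{|\mathcal Q|\log n}{n}+n^{-s}.$$

*Proof.* The risk is bounded by (2.2), so we may assume that $n$ is large. For positive $u$ constant on voxels, put
$$W(u)=\mathcal L(\bar f)-\mathcal L(u),\qquad D(u)=\int\big(u^{1/2}-\bar f^{1/2}\big)^2,$$
so that $R(\boldsymbol f,\widehat{\boldsymbol f})=\mathbb E D(\Psi\widehat g)$. Let $\rho=s+\frac12\in(\frac12,1)$. The weighted arithmetic–geometric mean inequality gives
$$a^\rho b^{1-\rho}\le(2\rho-1)a+(2-2\rho)\sqrt{ab}=b+\rho(a-b)-(1-\rho)(\sqrt a-\sqrt b)^2 .$$
By the multinomial theorem and $1+t\le e^t$, it follows that
$$\mathbb Ee^{\rho W(u)}=e^{-\rho n\int(u-\bar f)}\Big(\int u^\rho\bar f^{1-\rho}\Big)^n\le e^{-(1-\rho)nD(u)} .$$
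Hence the variable
$$Z(\mathcal Q,g)=(1-\rho)nD(\Psi g)+\rho W(\Psi g)-\rho\operatorname{pen}(\mathcal Q)$$
satisfies $\mathbb Ee^{Z(\mathcal Q,g)}\le e^{-\rho\operatorname{pen}(\mathcal Q)}\le n^{-\rho r|\mathcal Q|/2}$.

Define $\Gamma^\circ$ like $\Gamma_{M,N}$, but with only $\lceil n^s\rceil$ levels. An RDP with $q$ cells is a tree with fewer than $2q$ nodes, each a spatial split, a spectral split, or a leaf. Listing these types in depth-first order shows that there are at most $9^q$ such RDPs. Since $s<\rho/2$, Jensen's inequality gives, for large $n$,
$$\exp\Big(\mathbb E\max_{\Gamma^\circ}Z\Big)\le\sum_{\Gamma^\circ}\mathbb Ee^Z\le\sum_{q\ge1}\big(9\cdot2^r\,n^{r(s-\rho/2)}\big)^q\le1 .$$
Rounding the coefficients of $\widehat g$ to these levels changes $\widehat g$ uniformly by $O(n^{-s})$. By (2.2) and $\sum_j\boldsymbol y_j=n$, it changes $Z$ by $O(n^{1-s})$. Thus $\mathbb EZ(\widehat{\mathcal Q},\widehat g)\le Cn^{1-s}$. The estimator minimizes $\operatorname{pen}(\mathcal Q)-W(\Psi g)$, so for every fixed $(\mathcal Q,g)\in\Gamma_{M,N}$,
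$$(1-\rho)\,nR(\boldsymbol f,\widehat{\boldsymbol f})\le\rho\big(\operatorname{pen}(\mathcal Q)-\mathbb EW(\Psi g)\big)+Cn^{1-s}. \tag{A.1}$$

The orthogonal projection of $f'$ onto $V_{\mathcal Q}$ has coefficients in $[-C_u,C_u]$, by the Cauchy–Schwarz inequality. Round them to the levels of $\Gamma_{M,N}$, call the result $g$, and put $u=\Psi g$. Using $\log t\le t-1$, the identity $\Psi f'=\bar f$, and (2.2), we get
$$-\frac{\mathbb EW(u)}n=\int\Big(\bar f\log\frac{\bar f}u-\bar f+u\Big)\le\int\frac{(\bar f-u)^2}{u}\preceq\|f'-g\|_2^2\preceq\operatorname{dist}(f',V_{\mathcal Q})^2+\frac1n .$$
Substitution into (A.1) completes the proof. ∎

### A.2. Approximation of one spectrum

**Lemma A.2.** *Let $\varphi:[0,1)\to[C_\ell,C_u]$ satisfy $|\varphi|_B\le L$, and let $k\ge1$. There are a finite dyadic partition of $[0,1)$, made by splitting at most $k$ intervals of each length, and a piecewise polynomial $S$ of order $\lceil\beta\rceil$ on it, such that $\|\varphi-S\|_2^2\preceq k^{-2\beta}$.*

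*Proof. Step 1: Interpolate on a random grid.* Let $\theta$ be uniform on $[0,1)$, and for $j\ge0$ put
$$h_j=2^{-j}/m,\qquad X_j=(\theta+h_j\mathbb Z)\cap[0,1).$$
These grids are nested, and $\mathbb E\sum_{t\in X_j}w(t)=h_j^{-1}\int w$ for $w\ge0$. Each dyadic interval $I$ of length $2^{-j}$ contains exactly $m$ points of $X_j$. On $I$, let $S_j$ be the polynomial of order $m$ that interpolates $\varphi$ at those points. Put $S_{-1}=0$ and
$$d_I=\sup_I|S_j-S_{j-1}|,\qquad G(\lambda)=\Big(\sum_{I\ni\lambda}\big(|I|^{-\beta}d_I\big)^p\Big)^{1/p},$$
where the sum runs over dyadic intervals of all lengths.

By Lagrange's formula, a polynomial of order $m$ is bounded on $I$ by a constant times its largest absolute value on $X_j\cap I$. Hence $d_{[0,1)}\preceq1$, and for $\lambda\in I$,
$$\mathbb E|S_j(\lambda)-\varphi(\lambda)|\preceq|I|^{-1}\int_I|\varphi(t)-\varphi(\lambda)|\,dt .$$
The right side tends to zero at Lebesgue points. By Fatou's lemma and Fubini's theorem, almost every $\theta$ satisfies
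$$\liminf_{j}|S_j-\varphi|=0\quad\text{almost everywhere}. \tag{A.2}$$

Now let $j\ge1$, and let $I'$ be the parent of $I$. Consider the values of $e=\varphi-S_{j-1}$ at the $2m$ points of $X_j\cap I'$. They vanish at alternate points and have the same $m$th differences as $\varphi$. A vector in $\mathbb R^{2m}$ that vanishes at alternate positions and has zero $m$th differences is a polynomial of order $m$ with $m$ zeros, so it is zero. By equivalence of norms in finite dimension, $\max|e|$ is therefore at most a constant times the largest of these differences. Since $S_j-S_{j-1}$ interpolates $e$ on $X_j\cap I$,
$$d_I^p\preceq\sum_{t\in X_j:\ t,\,t+mh_j\in I'}|\Delta_{h_j}^m\varphi(t)|^p .$$
Summing over $I$ and taking expectations gives
$$\mathbb E\int G^p=\mathbb E\sum_I|I|^{1-\beta p}d_I^p\preceq1+\sum_{j\ge1}2^{j\beta p}\omega(\varphi,h_j)^p\preceq1+|\varphi|_B^p .$$
The last step compares the $j$th term with the integral over $[h_j,2h_j]$. Fix $\theta$ so that (A.2) holds and $\int G^p\le C_1$, where $C_1>0$ is a constant.

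*Step 2: Split where $G$ is large.* Define $\eta$ by $\eta^p=C_1/k$. Starting from $[0,1)$, split an interval $I$ whenever $\int_IG^p>\eta^p$. At most $k$ intervals of each length are split, and the process stops because $G^p$ is integrable.

Let $J$ be a final interval, of length $2^{-j}$. If $I\subseteq J$, then $d_I\le|I|^\beta G$ throughout $I$. Integrating the $p$th power of this inequality over $I$ gives $d_I\le\eta|I|^{\beta-1/p}=\eta|I|^{-1/2}$. With (A.2), we obtain, almost everywhere on $J$,
$$|\varphi-S_j|\le\sum_{i>j}b_i,\qquad b_i=\min\{2^{-i\beta}G,\;2^{i/2}\eta\}.$$

If $\beta$ is not an integer, then $m=\lceil\beta\rceil$, and we take $S=S_j$ on $J$.

If $\beta$ is an integer, obtain $S$ by deleting the term of degree $\beta$ from the Taylor expansion of $S_j$ at an endpoint of $J$. A polynomial of degree at most $\beta$ that is bounded by $d$ on $I$ has a coefficient of size $O(|I|^{-\beta}d)$ in degree $\beta$. Since $S_j=\sum_{i\le j}(S_i-S_{i-1})$ and $p<1$ in this case,
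$$\sup_J|S_j-S|\preceq|J|^\beta\sum_{I\supseteq J}|I|^{-\beta}d_I\le|J|^\beta G\quad\text{throughout }J.$$
The same integration as before now gives $|S_j-S|\preceq b_j$.

*Step 3: Sum two geometric series.* The two sequences defining $b_i$ cross where $2^i=(G/\eta)^p$. In both cases, therefore,
$$|\varphi-S|\preceq\sum_{i\in\mathbb Z}b_i\preceq G^{p/2}\eta^{1-p/2}\quad\text{almost everywhere}.$$
Squaring and integrating gives $\|\varphi-S\|_2^2\preceq\eta^{2-p}\preceq k^{1-2/p}=k^{-2\beta}$. ∎

### A.3. Approximation of the image

**Lemma A.3.** *Let $f\in\mathcal F$, $r\ge\lceil\beta\rceil$, and $0<\delta\le1$. There are an RDP $\mathcal Q$ and a function $f'$ as in Lemma A.1 such that*
$$\operatorname{dist}(f',V_{\mathcal Q})^2\preceq\delta,\qquad|\mathcal Q|\preceq\delta^{-\kappa}\log_2M .$$

*Proof.* At first we ignore the detector resolution. Split a dyadic square if its side exceeds $\delta^{1/(2\alpha)}$, or if it meets the graph of $H$ and its side exceeds $\delta^{1/\gamma}$. The graph meets at most $L2^{j(1-\gamma)}+2$ squares of side $2^{-j}$ in each of the $2^j$ columns. Summing over scales, the resulting partition $\mathcal P$ satisfies
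$$|\mathcal P|\preceq\delta^{-1/\alpha}+\delta^{-(2-\gamma)/\gamma}.$$

Choose a point $x_c$ in each $c\in\mathcal P$. If $c$ misses the graph, it lies on one side of it, and $|f(x,\lambda)-f(x_c,\lambda)|^2\preceq\delta$ for $x\in c$. The other squares lie in the strip $|x_2-H(x_1)|\le(1+L)\delta$, which has area $O(\delta)$, and $f$ is bounded there. Apply Lemma A.2 to each $f(x_c,\cdot)$ with $k=\delta^{-1/(2\beta)}$, obtaining $S_c$. The function $S(x,\lambda)=S_c(\lambda)$, $x\in c$, then satisfies $\|f-S\|_2^2\preceq\delta$.

We remove the splits below the detector resolution by applying two operations to both $f$ and $S$.

1. On each pixel that $\mathcal P$ subdivides, average in $x$ and merge its squares into one. Give this pixel all the spectral splits of the merged squares.
2. Over each resulting square, on each band that is split, average in $\lambda$ and undo the splits within that band.

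This produces an RDP $\mathcal Q$ and functions $f'$ and $S'\in V_{\mathcal Q}$. Averaging preserves the bounds and the voxel averages of $f$, and it contracts $L_2$. Hence $f'$ is as in Lemma A.1, and $\|f'-S'\|_2^2\preceq\delta$. At most $k\log_2M$ spectral splits survive from each $c\in\mathcal P$, so
$$|\mathcal Q|\le|\mathcal P|(1+k\log_2M)\preceq\delta^{-\kappa}\log_2M. \qquad ∎$$

### A.4. Completion of the proof

Let $\tau=n^{-1}\log_2M\log n$. If $\tau>1$, both claims hold because the risk is bounded. Otherwise, take $\delta=\tau^s$ in Lemma A.3. Lemma A.1 gives
$$R(\boldsymbol f,\widehat{\boldsymbol f})\preceq\delta+\tau\delta^{-\kappa}+n^{-s}\le3\tau^s,$$
which is (3.1). Inequality (3.2) follows because
$$\frac1s\le1+\frac{2-\gamma}\nu+\frac1{2\beta}=\frac{2\beta(\nu+2-\gamma)+\nu}{2\beta\nu}. \qquad ∎$$

## Appendix B. Proof of Theorem 3.2

### B.1. A testing bound

The following is a form of Assouad's lemma [2].

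**Lemma B.1.** *Let $f_\sigma$, $\sigma\in\{-1,1\}^K$, be densities, and let $A_1,\dots,A_K$ be disjoint sets. Suppose that reversing $\sigma_i$ changes $f_\sigma$ only on $A_i$, and by squared Hellinger distance $v\le1/n$. Then $\max_\sigma\mathbb E_\sigma\mathcal H^2(f_\sigma,\widehat f)\ge Kv/32$ for every estimator $\widehat f$.*

*Proof.* Put $e_i(\sigma)=\int_{A_i}(f_\sigma^{1/2}-\widehat f^{1/2})^2$. If $\sigma$ and $\sigma'$ differ only in coordinate $i$, then $e_i(\sigma)+e_i(\sigma')\ge v/2$. By the Cauchy–Schwarz inequality, the corresponding joint densities $P,P'$ of the sample satisfy
$$\int\min(P,P')\ge\frac12\Big(\int\sqrt{PP'}\Big)^2=\frac12\Big(1-\frac v2\Big)^{2n}\ge\frac18 .$$
Thus $\mathbb E_\sigma e_i(\sigma)+\mathbb E_{\sigma'}e_i(\sigma')\ge v/16$. Average over $\sigma$ and sum over $i$. ∎

### B.2. Two families of images

Fix a nonzero smooth function $\psi$ supported in $(0,1)$ with $\int\psi=0$. Let $\epsilon>0$ be a small constant, depending only on the class.

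*Perturbing the surfaces.* Put
$$\delta=n^{-2\alpha\beta/(2\alpha\beta+2\beta+\alpha)},\qquad a=\lceil\delta^{-1/(2\alpha)}\rceil,\qquad b=\lceil\delta^{-1/(2\beta)}\rceil .$$
Divide the cube into $K=a^2b\asymp n\delta$ boxes, indexed by $0\le i_1,i_2<a$ and $0\le i_3<b$. Take $f_1=f_2=f_\sigma$ and $H=1/2$, where
$$f_\sigma=1+\epsilon\sqrt\delta\sum_i\sigma_i\,\psi(ax_1-i_1)\,\psi(ax_2-i_2)\,\psi(b\lambda-i_3).$$
Each $f_\sigma$ integrates to one. Bounding differences by either the size or the derivatives of the perturbation gives
$$|f_\sigma(x,\lambda)-f_\sigma(x',\lambda)|\preceq\epsilon\sqrt\delta\min\{1,a\|x-x'\|\},\qquad\omega(f_\sigma(x,\cdot),t)\preceq\epsilon\sqrt\delta\min\{1,(bt)^m\}.$$
The Hölder constant is thus $O(\epsilon\sqrt\delta\,a^\alpha)=O(\epsilon)$. Since $m>\beta$, the Besov seminorm is $O(\epsilon\sqrt\delta\,b^\beta)=O(\epsilon)$. For small $\epsilon$, we have $f_\sigma\in\mathcal F$ and $v\asymp\epsilon^2\delta/K\asymp\epsilon^2/n$, with $v\le1/n$. Lemma B.1 gives a risk $\succeq\delta$.

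*Perturbing the boundary.* Put $K=\lceil n^{1/(1+\gamma)}\rceil$, $f_1=1+\epsilon$, $f_2=1-\epsilon$, and
$$H_\sigma(t)=\frac12+\epsilon K^{-\gamma}\sum_{i=0}^{K-1}\sigma_i\,\psi(Kt-i).$$
The Hölder constant of $H_\sigma$ is $O(\epsilon)$, and $\int H_\sigma=1/2$. For small $\epsilon$, the resulting image is therefore a density in $\mathcal F$. Reversing $\sigma_i$ exchanges the values $1\pm\epsilon$ on a set of volume $2\epsilon K^{-1-\gamma}\|\psi\|_1$ inside the slab $i/K\le x_1<(i+1)/K$. Thus $v\asymp\epsilon^3/n$, and Lemma B.1 gives a risk $\succeq K/n\ge n^{-\gamma/(1+\gamma)}$. ∎

In both families, all the seminorms are $O(\epsilon)$ and $\|f_i\|_2=1+O(\epsilon)$. The lower bound therefore also holds for the class exactly as normalized in [12], with any positive Hölder constants and any radius greater than one.
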